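# Strategy-Independent Hardness of Separation Distances on Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separation distance compares two causal graphs by selecting one separator for each non-adjacent pair in one graph and testing it in the other. Wahl and Runge compute such distances between maximal ancestral graphs (MAGs) on $N$ nodes in time $O(N^4)$, or $O(N^3)$ for bounded degree. On directed acyclic graphs (DAGs) of bounded degree, they save a factor $N$ by choosing the separators well. We prove limits on such savings that hold for *every* rule for choosing separators. There are MAGs of degree four in which $\Omega(N^2)$ pairs need pairwise different separators, each of size $\Omega(N)$. On general MAGs, no rule is cheaper than conditioning on ancestors, up to constant factors in time and graph size and one transitive closure. Under the combinatorial clique hypothesis, the exponents $4$ and $3$ are optimal for combinatorial algorithms that compute the one-sided distance exactly, whatever the rule. In contrast, a suitable rule needs only time $O(N\log^2N)$ on DAGs of bounded degree.

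## 1 INTRODUCTION

Many causal discovery methods recover only the separation statements of a causal graph, so it is natural to score their output by those statements. As there are exponentially many of them, Wahl and Runge (2024) proposed to fix a *separation strategy (sep-strategy)*, which picks one separator for each non-adjacent pair of a graph $\mathcal H$. The resulting *separation distance (SD)* counts how many of these sets fail to separate in a second graph $\mathcal G$.

The strategy is a free parameter, and it affects the running time. With Markov blankets as separators, many pairs share a conditioning set and can be tested together. This lowers the cost on DAGs of bounded degree from $O(N^3)$ to $O(N^2)$. For MAGs, which represent hidden confounding, Wahl and Runge obtain this gain only if collider paths are also short. This leaves open whether another strategy would do better.

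A hardness result for one particular distance cannot settle the question, since a different strategy might avoid the hard statements. We therefore construct graphs that leave the strategy no relevant choice.

**Contributions.** The first three results apply to all sep-strategies for MAGs.

- **Separators cannot be shared.** In some MAGs of degree four, every strategy uses $\Omega(N^2)$ different separators of size $\Omega(N)$ (Theorem 4.1). In a DAG, $N$ sets always suffice. This result is unconditional.
- **Ancestor separation is a cheapest strategy.** The ancestor-SD of two MAGs on $N$ nodes can be obtained from one transitive closure and four values of any other SD on $5N$ nodes (Corollary 4.6). This result is also unconditional.
- **The known exponents are conditionally optimal.** Every SD on MAGs is as hard as detecting 4-cliques. At degree four, it is as hard as counting the pairs of inputs that satisfy a Boolean formula. Under the combinatorial clique hypothesis, combinatorial algorithms thus need time $N^{4-o(1)}$ and $N^{3-o(1)}$ respectively (Theorem 4.9).
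- **DAGs and matrix multiplication allow improvements.** One strategy needs only time $O(N\log^2N)$ on DAGs of bounded degree. On dense MAGs, fast matrix multiplication brings the exponent below $4$ (Section 5).

All running time results concern the exact value of the one-sided distance.

## 2 NOTATION

A *mixed graph* has directed ($\to$) and bidirected ($\leftrightarrow$) edges. Our mixed graphs have no directed cycles, but two nodes may be joined by one edge of each kind. We write $N$ for the number of nodes and $M$ for the number of edges. The *degree* of a graph is the largest number of edges at a node. Parents, children and ancestors are denoted by $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{an}$, and every node is its own ancestor. A graph is *ancestral* if no bidirected edge joins a node to one of its ancestors.

An inner node of a path is a *collider* if both of its edges on the path have an arrowhead at it, and a *non-collider* otherwise. A set $\mathcal S\not\ni X,Y$ is a *separator* for $(X,Y)$ if each path between $X$ and $Y$ has a non-collider in $\mathcal S$ or a collider outside $\mathrm{an}(\mathcal S)$. Otherwise $X$ and $Y$ are *connected given* $\mathcal S$. A *MAG* is an ancestral graph in which every non-adjacent pair has a separator.

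Call a path between $X$ and $Y$ *$\mathcal S$-active* if it lies in $\mathrm{an}(\{X,Y\}\cup\mathcal S)$ and has no non-collider in $\mathcal S$. Call it *inducing* if it lies in $\mathrm{an}(\{X,Y\})$ and has no non-collider at all. We use two facts about ancestral graphs (Richardson and Spirtes, 2002, Section 3 and Theorem 4.2).

- **(F1)** $X$ and $Y$ are connected given $\mathcal S$ if and only if an $\mathcal S$-active path joins them.
- **(F2)** $X$ and $Y$ have a separator if and only if no inducing path joins them. In that case, $\mathrm{an}(\{X,Y\})\setminus\{X,Y\}$ is a separator.

On an inducing path between non-adjacent nodes of an ancestral graph, the neighbor of one endpoint cannot be an ancestor of that endpoint. It is therefore a proper ancestor of the other endpoint. This gives a third fact.

- **(F3)** Such a path has at least two inner nodes, and both of its endpoints have parents. In particular, adding to a MAG a new node with only outgoing directed edges yields a MAG.

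A *sep-strategy* $\mathfrak S$ for a class of graphs assigns a separator $\mathfrak S_{\mathcal H}(X,Y)$ to each graph $\mathcal H$ in the class and each ordered non-adjacent pair $(X,Y)$ of $\mathcal H$. We assume nothing else about it. For $\mathcal G$ on the same nodes, let

$$D^{\mathfrak S}(\mathcal G,\mathcal H)=\#\{(X,Y)\text{ non-adjacent in }\mathcal H:\ X,Y\text{ are connected in }\mathcal G\text{ given }\mathfrak S_{\mathcal H}(X,Y)\}.$$

The SD of Wahl and Runge is $D^{\mathfrak S}/(N(N-1))$. The *parent-SD* uses $\mathrm{pa}(X)\cup\mathrm{pa}(Y)$ and is defined on DAGs. The *ancestor-SD* $D^{\mathrm{an}}$ uses the separator in (F2).

**Remark 2.1.** Wahl and Runge restrict ancestor separation to DAGs because of a five-node example in their appendix. By (F2), it is valid on all MAGs. In their example $V\to W\to X$, so the ancestor set is $\{V,W,Z\}$, which does separate $X$ and $Y$. The example remains a counterexample to parent separation.

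## 3 EXISTING BOUNDS

**Upper Bounds.** Given $X$ and $\mathcal S$, the Bayes-Ball algorithm finds all nodes connected to $X$ given $\mathcal S$ in time $O(N+M)$ (Shachter, 1998). With one such search per pair, and the separators of van der Zander and Liśkiewicz (2020), Wahl and Runge obtain time $O(N^2(N+M))$ on MAGs. Their Markov blanket enhancement needs only $O(N)$ searches on DAGs of bounded degree. On DAGs, sharing separators does not in fact require a degree bound.

**Example 1.** Number the nodes of a DAG $\mathcal H$ topologically. For non-adjacent $i<j$, choose the separator $\mathrm{pa}_{\mathcal H}(j)$, which is valid by the local Markov property. This strategy uses at most $N$ sets. One search from each $j$ computes its SD in time $O(N(N+M))$.

**Hardness Assumptions.** Refutations of several standard hypotheses, including the strong exponential time hypothesis, were announced in 2026; see Alman et al. (2026) and MIT Hardness Group et al. (2026). We therefore state our results as explicit reductions. An assumption enters only in Theorem 4.9 and the remark after it.

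That assumption is the *combinatorial clique hypothesis* (see Abboud et al., 2018): for no fixed $k\ge3$ and $\delta>0$ does a combinatorial algorithm detect $k$-cliques in $n$-vertex graphs in time $O(n^{k-\delta})$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and similar algebraic methods. All algorithms mentioned above are combinatorial, and so are our reductions.

## 4 LOWER BOUNDS FOR ALL SEP-STRATEGIES

The results of this section are proved in Appendix B.

**Separators That Cannot Be Shared.** We first show that nothing like Example 1 is possible on MAGs.

**Theorem 4.1.** *There is a constant $c>0$ such that, for all large $N$, some MAG with $N$ nodes and degree at most four has $cN^2$ or more non-adjacent pairs with the following properties.*

1. *No set is a separator for two of these pairs.*
2. *Every separator for one of these pairs has at least $cN$ elements.*

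Both orders of magnitude are the largest possible. For any strategy, a method that runs one search per distinct separator needs $\Omega(N^2)$ searches on this graph, and listing those separators takes time $\Omega(N^3)$. The theorem only refers to separations, so it holds for the entire Markov equivalence class.

**Forcing Separators.** An algorithm need not list the separators. To cover such algorithms as well, we make the separators encode a computation. Let $\mathcal A,\mathcal B,\mathcal W$ be disjoint non-empty node sets. We call the nodes of $\mathcal A\cup\mathcal B$ *terminals* and assign a set $F_v\subseteq\mathcal W$ to each terminal $v$.

**Definition 4.2.** A MAG $\mathcal H$ containing these nodes *forces* the family $(F_v)$ if all $X\in\mathcal A$ and $Y\in\mathcal B$ are non-adjacent, and every separator $\mathcal S$ for $(X,Y)$ satisfies

$$\mathcal S\cap\mathcal W=F_X\cup F_Y.$$

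**Lemma 4.3.**

1. *Every family $(F_v)$ is forced by a MAG on $\mathcal A\cup\mathcal B\cup\mathcal W$.*
2. *Let $\lambda:\mathcal W\to I=I_{\mathcal A}\sqcup I_{\mathcal B}$ be a labeling. Suppose that $F_v=\lambda^{-1}(J_v)$, where $J_v\subseteq I_{\mathcal A}$ for $v\in\mathcal A$ and $J_v\subseteq I_{\mathcal B}$ for $v\in\mathcal B$. Then $(F_v)$ is forced by a MAG of degree at most four with $O(|\mathcal W|+|I|\,|\mathcal A\cup\mathcal B|)$ nodes.*

*Both graphs can be built in time linear in their size.*

The strategy remains free on all other pairs of $\mathcal H$, but their contribution can be cancelled. Let $\mathcal G_0$ be a MAG on $\mathcal W$, and give each terminal an *anchor* in $\mathcal W$. For a set $T$ of terminals, let $\mathcal G_T$ be the graph on the nodes of $\mathcal H$ whose edges are those of $\mathcal G_0$ and one directed edge from each $v\in T$ to its anchor. It is a MAG by (F3).

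**Lemma 4.4.** *Suppose that $\mathcal H$ forces $(F_v)$. Let $q$ be the number of pairs $(X,Y)\in\mathcal A\times\mathcal B$ that are connected in $\mathcal G_{\mathcal A\cup\mathcal B}$ given $F_X\cup F_Y$. Then every sep-strategy $\mathfrak S$ satisfies*

$$D^{\mathfrak S}(\mathcal G_{\mathcal A\cup\mathcal B},\mathcal H)-D^{\mathfrak S}(\mathcal G_{\mathcal A},\mathcal H)-D^{\mathfrak S}(\mathcal G_{\mathcal B},\mathcal H)+D^{\mathfrak S}(\mathcal G_{\emptyset},\mathcal H)=2q.$$

**General MAGs.** A *union batch* consists of a MAG $\mathcal G$ on a set $\mathcal V$ of $n$ nodes, sets $P_X,Q_X\subseteq\mathcal V$ for each node $X$, and a set $R$ of ordered pairs of distinct nodes. Its *value* is the number of pairs $(X,Y)\in R$ that are connected in $\mathcal G$ given $(P_X\cup Q_Y)\setminus\{X,Y\}$.

**Theorem 4.5.** *Let $\mathfrak S$ be any sep-strategy for MAGs. The value of a union batch on $n$ nodes can be computed from four values of $D^{\mathfrak S}$ on MAGs with $5n$ nodes, in additional time $O(n^2)$.*

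**Corollary 4.6.** *Suppose that, for some sep-strategy $\mathfrak S$, the distance $D^{\mathfrak S}$ between MAGs on $N$ nodes can be computed in time $T(N)$. Then:*

1. *$D^{\mathrm{an}}$ can be computed in time $4T(5N)+O(N^2)$, after one transitive closure of an $N$-node DAG;*
2. *4-cliques in $n$-vertex graphs can be detected in time $4T(20n)+O(n^2)$.*

Part 1 holds for all algorithms, combinatorial or not. Any speed-up on general MAGs, for any strategy, carries over to ancestor separation, down to the cost of a transitive closure.

**MAGs of Bounded Degree.** By a *formula* we mean a binary tree of $\wedge$ and $\vee$ gates with literals or constants at its leaves.

**Theorem 4.7.** *Let $\mathfrak S$ be any sep-strategy for MAGs of degree at most four. Let $\varphi(\xi,\eta)$ be a formula with $L$ leaves in two blocks of $d$ variables, and let $\mathcal A,\mathcal B$ be lists of at most $n$ vectors in $\{0,1\}^d$. The number of pairs in $\mathcal A\times\mathcal B$ that satisfy $\varphi$ can be computed from four values $D^{\mathfrak S}(\mathcal G,\mathcal H)$ on $O(L+nd)$ nodes, in additional time $O(L+nd)$. Here $\mathcal H$ has degree at most four, and each $\mathcal G$ is a DAG of degree at most three.*

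**Corollary 4.8.** *Suppose that, for some sep-strategy $\mathfrak S$ and some $\varepsilon\in(0,1)$, the distance $D^{\mathfrak S}$ between MAGs of degree at most four can be computed in time $O(N^{3-\varepsilon})$. Then one can decide:*

1. *whether three lists of $n$ vectors in $\{0,1\}^d$ contain vectors $x,y,z$, one from each list, with $\sum_ix_iy_iz_i=0$, in time $O((nd)^{3-\varepsilon})$;*
2. *whether a formula of arbitrary depth with $m$ variables and $L\ge m$ leaves is satisfiable, in time $O(2^{(1-\varepsilon/3)m}L^3)$;*
3. *whether an $n$-vertex graph has a $3k$-clique, in time $O(n^{3k-\varepsilon})$, for each fixed integer $k\ge3/\varepsilon$.*

We know of no algorithm, combinatorial or otherwise, that achieves the first or second bound. Part 3 of this corollary and part 2 of Corollary 4.6 immediately give the following.

**Theorem 4.9.** *Assume the combinatorial clique hypothesis. Let $\mathfrak S$ be any sep-strategy for MAGs, and let $\varepsilon>0$. No combinatorial algorithm computes $D^{\mathfrak S}$ in time $O(N^{4-\varepsilon})$ on all MAGs, or in time $O(N^{3-\varepsilon})$ on MAGs of degree at most four.*

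These exponents match the upper bounds of Wahl and Runge.

**Remark 4.10.** On DAGs, the same bounds hold for specific strategies. Lemma 4.4 only needs the *chosen* separators to meet $\mathcal W$ in $F_X\cup F_Y$. By (F2), the ancestor separators of a forcing graph do so, and they do not change when all bidirected edges are deleted. In the graph of Lemma 4.3(1), they coincide with the parent separators. Moreover, all graphs $\mathcal G_T$ in our clique reductions are DAGs. Under the same hypothesis, combinatorial algorithms therefore need time $N^{4-o(1)}$ for the parent-SD and the ancestor-SD of DAGs, and time $N^{3-o(1)}$ for the ancestor-SD of DAGs of degree four.

## 5 FASTER ALGORITHMS

The next two results, proved in Appendix C, show that Theorem 4.9 depends on the presence of bidirected edges and, in the dense case, on the restriction to combinatorial algorithms.

**Theorem 5.1.** *There is a sep-strategy for DAGs whose SD can be computed in time $O(N\log^2N)$ when both DAGs have bounded degree and are given by adjacency lists.*

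This improves on the $O(N^2)$ bound for Markov blankets, and the algorithm is combinatorial. Under the hypothesis of Theorem 4.9, allowing hidden confounders thus raises the best combinatorial exponent at bounded degree from $1$ to $3$.

Let $\mathrm{MM}(a,b,c)$ be the time needed to multiply Boolean matrices of sizes $a\times b$ and $b\times c$. Let $\omega<3$ be the exponent of matrix multiplication, and let $\tilde O$ hide logarithmic factors.

**Theorem 5.2.** *The ancestor-SD of two MAGs can be computed in time $\tilde O(\mathrm{MM}(N^2,N,N))\le N^{\omega+1+o(1)}$.*

## 6 CONCLUSION

Table 1 summarizes what the choice of separators can achieve. On DAGs it yields large savings. On MAGs, the graph can dictate the relevant part of every separator, so that each strategy has to evaluate the same hard statements.

| Input graphs | Wahl and Runge | Upper bound here | Lower bound for every strategy |
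|---|---|---|---|
| DAGs, bounded degree | $O(N^2)$ | $O(N\log^2N)$ | |
| DAGs | $O(N^4)$ | $O(N^3)$ | |
| MAGs, degree at most four | $O(N^3)$ | | $N^{3-o(1)}$ |
| MAGs | $O(N^4)$ | $N^{\omega+1+o(1)}$ (not combinatorial) | $N^{4-o(1)}$ |

*Table 1: Running times. Upper bounds refer to a suitable strategy. Lower bounds concern combinatorial algorithms and assume the combinatorial clique hypothesis.*

Our running time lower bounds do not cover the symmetrized distance, approximation, or inputs given as partial ancestral graphs. We also do not know whether degree four can be lowered to three.

## References

Abboud, A., Backurs, A., and Vassilevska Williams, V. (2018). If the current clique algorithms are optimal, so is Valiant's parser. *SIAM Journal on Computing*, 47(6).

Abboud, A., Hansen, T. D., Vassilevska Williams, V., and Williams, R. (2016). Simulating branching programs with edit distance and friends. In *STOC*.

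Alman, J., Li, B., Pant, N., Pratt, K., and Williams, R. (2026). Finding hypercliques faster than brute force. arXiv:2611.05082.

Claassen, T., Mooij, J. M., and Heskes, T. (2013). Learning sparse causal models is not NP-hard. In *UAI*.

Eppstein, D. (1994). Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms*, 17(2).

Henckel, L., Würtzen, T., and Weichwald, S. (2024). Adjustment identification distance: A gadjid for causal structure learning. In *UAI*.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20(5).

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., and Lynch, J. (2026). ETH is dead, long live SH. arXiv:2611.02650.

Nešetřil, J. and Poljak, S. (1985). On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, 26(2).

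Nogler, J., Totschnig, A., and Vassilevska Williams, V. (2026). Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133.

Peña, J. M. (2011). Finding consensus Bayesian network structures. arXiv:1101.1715.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30(4).

Shachter, R. D. (1998). Bayes-Ball: The rational pastime. In *UAI*.

Shannon, C. E. (1938). A symbolic analysis of relay and switching circuits. *Transactions of the AIEE*, 57(12).

Spirtes, P., Glymour, C., and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

van der Zander, B. and Liśkiewicz, M. (2020). Finding minimal d-separators in linear time and applications. In *UAI*, PMLR 115.

Wahl, J. and Runge, J. (2024). Separation-based distance measures for causal graphs. arXiv:2402.04952.

Wienöbst, M., Weichwald, S., and Henckel, L. (2025). Linear-time primitives for algorithm development in graphical causal inference. arXiv:2506.15758.

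Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3).

---

# Supplementary Materials

## A RELATED WORK

The closest work is Wahl and Runge (2024), which defines SDs and proves the upper bounds recalled in Section 3. It takes the idea of sharing searches between pairs from Henckel et al. (2024). Example 1 is a counting version of the standard test for inclusion of DAG models, used for instance by Peña (2011). Wienöbst et al. (2025) show that moralization and latent projection are equivalent to Boolean matrix multiplication. Those results concern fixed operations. We know of no earlier running time lower bound for SDs, for one strategy or for all.

That certain paths force a node into or out of every separator underlies the orientation rules of constraint-based discovery (Spirtes et al., 1993). It is also known that separators in MAGs may need nodes adjacent to neither endpoint (Spirtes et al., 1993; Claassen et al., 2013). Lemmas 4.3 and B.1 turn these effects into simultaneous control over many pairs, in the second case with bounded degree and linear overhead.

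Several auxiliary ideas are classical. Formulas are encoded as series-parallel networks as in Shannon (1938). Variables are split into blocks as in Williams (2005), and Abboud et al. (2016) base hardness on general formulas and branching programs. Large cliques are assembled from small ones as in Nešetřil and Poljak (1985). Theorem 5.2 is an application of a theorem of Nogler et al. (2026).

## B PROOFS

The following lemma lets us design a mixed graph without regard to degree, ancestrality or maximality, and repair all three afterwards.

**Lemma B.1.** *Let $\mathcal K$ be a mixed graph on a node set $\mathcal U$, and let $\mathcal A,\mathcal B$ be disjoint non-empty sets of childless nodes. Assume:*

> $(*)$ *No $X\in\mathcal A$ and $Y\in\mathcal B$ are joined by a path of bidirected edges that lies in $\mathrm{an}_{\mathcal K}(\{X,Y\})$.*

*In time linear in the number of nodes and edges of $\mathcal K$, one can build a MAG $\mathcal H$ of degree at most four on a superset of $\mathcal U$ such that all $X\in\mathcal A$ and $Y\in\mathcal B$ are non-adjacent and satisfy:*

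> $(**)$ *Let $\mathcal S$ be a separator for $(X,Y)$ in $\mathcal H$. Let $\pi$ be a path between $X$ and $Y$ in $\mathcal K$ that lies in $\mathrm{an}_{\mathcal K}(\{X,Y\}\cup(\mathcal S\cap\mathcal U))$ and whose non-colliders each have exactly one child in $\mathcal K$. Then $\mathcal S$ contains a non-collider of $\pi$.*

*Proof.* **Construction.** Start with the *original* nodes $\mathcal U$ and no edges.

1. For each $v\in\mathcal U$ and each edge $f$ of $\mathcal K$ with an arrowhead at $v$, add a *port* $p_{v,f}$ and the edge $p_{v,f}\to v$.
2. For each directed edge $f=(u\to v)$ of $\mathcal K$, add $u\to p_{v,f}$.
3. To *link* two nodes $a,b$ means to add a new *link node* $e$ with $a\leftrightarrow e\leftrightarrow b$. For each $v\in\mathcal U$, list $v$ first and then its ports, and link consecutive entries. We call the resulting path the *chain* of $v$. For each bidirected edge $f=(u\leftrightarrow v)$ of $\mathcal K$, link $p_{u,f}$ and $p_{v,f}$.
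4. Add a node $r_{\mathcal A}$ with children $\mathcal A$ and a node $r_{\mathcal B}$ with children $\mathcal B$. For each link node $e$, add $e\to r_{\mathcal B}$ if $e$ is adjacent to a node of $\mathcal A$, and $e\to r_{\mathcal A}$ otherwise.
5. If a node in $\mathcal U\cup\{r_{\mathcal A},r_{\mathcal B}\}$ has several parents, route its incoming directed edges through a binary tree of new nodes directed towards it, so that one parent remains. If it has several children, route its outgoing edges through a binary tree in the same way.

Call $r_{\mathcal A}$, $r_{\mathcal B}$ and the tree nodes *wires*. Ports have at most four edges and all other nodes at most three. The graph $\mathcal H$ has linear size and no directed cycle, and no two original nodes are adjacent. Terminals are still childless. The following properties can be read off the construction.

- (a) For $u,v\in\mathcal U$, the node $u$ is an ancestor of $v$ in $\mathcal H$ if and only if $u\in\mathrm{an}_{\mathcal K}(v)$. The same criterion holds for each port of $u$.
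- (b) Link nodes have no parents. The proper descendants of a link node are some wires and all nodes of exactly one of the sets $\mathcal A,\mathcal B$. If the link node is adjacent to a terminal, that terminal lies in the other set.
- (c) Every bidirected edge joins a link node to a port or an original node.

By (b) and (c), $\mathcal H$ is ancestral.

**Maximality.** Suppose that an inducing path joins non-adjacent nodes $a$ and $b$. By (F3) it has at least two inner nodes, and consecutive inner nodes are joined by bidirected edges. By (c), no inner node is a wire, and some inner node $e$ is a link node. No inner node is a terminal, since terminals are childless.

The node $e$ is a proper ancestor of an endpoint, say $a$. By (b), $a$ is a wire or a terminal. If it were a wire, the path would begin with an edge $a\to v$. The inner node $v$ would then be a proper descendant of $e$, and hence a wire or a terminal, which we have excluded. So $a$ is a terminal, and the path begins with $a\leftrightarrow e'$ for a link node $e'$.

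This node $e'$ is a proper ancestor of $b$. The same argument shows that $b$ is a terminal, and by (b) it lies in the opposite set from $a$. Both endpoints are childless, so all edges of the path are bidirected.

Now drop the link nodes from the path, replace each port by its original node, and merge consecutive repetitions. This gives a walk of bidirected edges from $a$ to $b$ in $\mathcal K$. By (a), the walk lies in $\mathrm{an}_{\mathcal K}(\{a,b\})$, which contradicts $(*)$. Hence $\mathcal H$ is a MAG by (F2).

**Property $(**)$.** We lift $\pi$ to $\mathcal H$. Replace each bidirected edge $f=(u\leftrightarrow v)$ by the link between $p_{u,f}$ and $p_{v,f}$. If $f=(u\to v)$ lies on $\pi$, then $u$ is a non-collider of $\pi$, because the endpoints are childless. So $u$ has one child, the edge $u\to p_{v,f}$ was left intact in Step 5, and we replace $f$ by this edge.

We join these pieces along chains. At a collider $v$ of $\pi$, use the part of the chain of $v$ between the two ports involved. At an endpoint or non-collider $v$, exactly one port is involved, and we use the part of the chain between that port and $v$.

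The result is a path between $X$ and $Y$ in $\mathcal H$ on which all ports and link nodes are colliders. Its non-colliders are exactly those of $\pi$. By (a) and (b), it lies in $\mathrm{an}_{\mathcal H}(\{X,Y\}\cup\mathcal S)$. By (F1), it must have a non-collider in $\mathcal S$. ∎

**Proof of Theorem 4.1.** Let $\mathcal A=\{X_1,\dots,X_n\}$ and $\mathcal B=\{Y_1,\dots,Y_n\}$. Let $\mathcal K$ have further nodes $\alpha,\beta$ and $c_j,w_j,c'_j,w'_j,z_j$ for $1\le j\le n$. Its edges, for all indices in range, are

$$\begin{aligned}
&\alpha\leftrightarrow X_j,\quad \alpha\to Y_j,\quad \beta\leftrightarrow Y_j,\quad \beta\to X_j,\quad z_j\to\alpha,\quad z_j\leftrightarrow\beta,\\
&c_j\to w_j\to X_j,\quad c_j\to c_{j+1},\quad c_{j+1}\leftrightarrow X_j,\quad c_j\leftrightarrow\beta,\quad w_j\leftrightarrow\beta,\\
&c'_j\to w'_j\to Y_j,\quad c'_j\to c'_{j+1},\quad c'_{j+1}\leftrightarrow Y_j,\quad c'_j\leftrightarrow\alpha,\quad w'_j\leftrightarrow\alpha.
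\end{aligned}$$

The set $\mathrm{an}_{\mathcal K}(\{X_j,Y_k\})$ is the union of

$$\{X_j,\alpha,w'_k,c'_1,\dots,c'_k\}\quad\text{and}\quad\{Y_k,\beta,w_j,c_1,\dots,c_j,z_1,\dots,z_n\}.$$

No bidirected edge joins these two sets, so $(*)$ holds. Lemma B.1 gives a MAG $\mathcal H$ of degree at most four with $O(n)$ nodes.

Let $\mathcal S$ be a separator for $(X_j,Y_k)$ in $\mathcal H$. We apply $(**)$ three times.

- The path $X_j\leftrightarrow\alpha\leftarrow z_l\leftrightarrow\beta\leftrightarrow Y_k$ shows that $z_l\in\mathcal S$ for all $l$.
- The path $X_j\leftarrow w_j\leftrightarrow\beta\leftrightarrow Y_k$ shows that $w_j\in\mathcal S$.
- Suppose that $w_l\in\mathcal S$ for some $l>j$. Then $c_{j+1}\in\mathrm{an}_{\mathcal K}(w_l)$, and the path $X_j\leftrightarrow c_{j+1}\leftrightarrow\beta\leftrightarrow Y_k$ contradicts $(**)$, as it has no non-collider.

Thus $|\mathcal S|\ge n$ and $j=\max\{l:w_l\in\mathcal S\}$. In the same way, $k=\max\{l:w'_l\in\mathcal S\}$. So no two of the $n^2$ pairs share a separator. Take $n$ proportional to $N$ and pad with isolated nodes. ∎

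**Proof of Lemma 4.3.** (1) For every $w\in\mathcal W$ and every terminal $v$, draw $w\to v$ if $w\in F_v$, and $w\leftrightarrow v$ otherwise. All directed paths have at most one edge, so the graph is ancestral. Inner nodes of inducing paths have children and therefore lie in $\mathcal W$. No two nodes of $\mathcal W$ are adjacent, so the graph is a MAG by (F2) and (F3).

Consider the path $X,w,Y$. If $w\in F_X\cup F_Y$, then $w$ is a non-collider on it and belongs to every separator. Otherwise $w$ is a collider on it and belongs to none.

(2) Let $\mathcal K$ have the nodes $\mathcal A\cup\mathcal B\cup\mathcal W$ and two nodes $c_i,h_i$ for each label $i\in I$. Add the following edges:

- $c_i\to w$, $c_i\leftrightarrow w$ and $w\to h_i$, for each $w\in\mathcal W$ with $\lambda(w)=i$;
- $h_i\to v$ and $h_i\leftrightarrow v$, for each terminal $v$ with $i\in J_v$;
- $c_i\leftrightarrow v$, for each terminal $v$ with $i\notin J_v$.

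Fix $X\in\mathcal A$ and $Y\in\mathcal B$. Every proper ancestor of $X$ or $Y$ lies in one of the sets $\{h_i\}$ and $\{c_i\}\cup\lambda^{-1}(i)$ with $i\in J_X\cup J_Y$. No bidirected edge joins two of these sets. Each such $i$ belongs to exactly one of $J_X$ and $J_Y$, so each set has a bidirected edge to only one of $X$ and $Y$. This proves $(*)$.

Let $\mathcal H$ be given by Lemma B.1; it has the stated size. Let $\mathcal S$ be a separator for $(X,Y)$ in $\mathcal H$, and let $\lambda(w)=i$. If $i\in J_X$, the path

$$X\leftrightarrow h_i\leftarrow w\leftrightarrow c_i\leftrightarrow Y$$

lies in $\mathrm{an}_{\mathcal K}(\{X,Y\})$. Its only non-collider is $w$, which has one child, so $w\in\mathcal S$ by $(**)$. The case $i\in J_Y$ is symmetric.

Finally, let $i\notin J_X\cup J_Y$. If $w\in\mathcal S$, then $c_i\in\mathrm{an}_{\mathcal K}(w)$ and the path $X\leftrightarrow c_i\leftrightarrow Y$ contradicts $(**)$. Hence $w\notin\mathcal S$. ∎

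**Proof of Lemma 4.4.** In $\mathcal G_T$, a node outside $\mathcal W$ has at most one edge and no parent. It is therefore neither an inner node of a path nor a descendant of one. Consequently, whether $u$ and $v$ are connected in $\mathcal G_T$ given $\mathcal S$ depends on $T$ and $\mathcal S$ only through $T\cap\{u,v\}$ and $\mathcal S\cap\mathcal W$.

Fix a non-adjacent pair $(u,v)$ of $\mathcal H$. All four distances test the same set $\mathfrak S_{\mathcal H}(u,v)$. If $\{u,v\}\cap\mathcal B=\emptyset$, the terms for $\mathcal A\cup\mathcal B$ and $\mathcal A$ cancel, and so do those for $\mathcal B$ and $\emptyset$. The case $\{u,v\}\cap\mathcal A=\emptyset$ is symmetric.

Otherwise $\{u,v\}=\{X,Y\}$ with $X\in\mathcal A$ and $Y\in\mathcal B$. One of the two nodes is isolated in each of the last three graphs, so only $\mathcal G_{\mathcal A\cup\mathcal B}$ contributes. Since $\mathcal H$ forces $(F_v)$, it contributes $1$ exactly when $X$ and $Y$ are connected given $F_X\cup F_Y$. Every such pair is non-adjacent in $\mathcal H$ and is counted in both orders. ∎

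**Proof of Theorem 4.5.** For each $X\in\mathcal V$, add to $\mathcal G$ two *gates* $g_X$ and $g'_X$, each with directed edges to $X$ and to all children of $X$. By (F3), the result $\mathcal G_0$ is a MAG. Let $\mathcal W$ be its set of $3n$ nodes.

Take terminals $a_X\in\mathcal A$ with anchor $g_X$ and $b_X\in\mathcal B$ with anchor $g'_X$, and put

$$\begin{aligned}
F_{a_X}&=P_X\cup\{X\}\cup\{g_U:U\ne X\},\\
F_{b_Y}&=Q_Y\cup\{Y\}\cup\{g'_U:U\ne Y\}\cup\{g_U:(U,Y)\notin R\}.
\end{aligned}$$

By Lemmas 4.3(1) and 4.4, four values of $D^{\mathfrak S}$ on $5n$ nodes determine $q$. We show that $q$ is the value of the batch.

Fix $X,Y$ and write $F=F_{a_X}\cup F_{b_Y}$. A gate has only one arrowhead in $\mathcal G_{\mathcal A\cup\mathcal B}$, so it is never a collider. If $(X,Y)\notin R$, then $g_X\in F$ blocks all paths from $a_X$ to $b_Y$.

Now let $(X,Y)\in R$ and $\mathcal S=(P_X\cup Q_Y)\setminus\{X,Y\}$. The only gates outside $F$ are $g_X$ and $g'_Y$, and both are ancestors of $F$. The ancestors of $F\cup\{a_X,b_Y\}$ within $\mathcal V$ are exactly $\mathrm{an}_{\mathcal G}(\mathcal S\cup\{X,Y\})$. By (F1), it suffices to convert active paths in both directions.

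Take an $\mathcal S$-active path between $X$ and $Y$ in $\mathcal G$. If its first edge is $X\to v$, replace that edge by $g_X\to v$. Otherwise prepend $g_X\to X$, which makes $X$ a collider. Do the same at $Y$ with $g'_Y$, and attach $a_X$ and $b_Y$. The resulting path is $F$-active.

Conversely, an $F$-active path between $a_X$ and $b_Y$ runs from $g_X$ through $\mathcal V$ to $g'_Y$. Let $s=X$ if $X$ lies on it, and $s=g_X$ otherwise. Let $t=Y$ if $Y$ lies on it, and $t=g'_Y$ otherwise. Take the subpath between $s$ and $t$, and rename its endpoints $X$ and $Y$. If $s=g_X$, the next node is not $X$, so it is a child of $X$; the same holds for $t$ and $Y$. We thus obtain a path in $\mathcal G$ whose inner nodes keep their collider status. It is $\mathcal S$-active. ∎

**Proof of Corollary 4.6.** (1) Take $P_X=Q_X=\mathrm{an}_{\mathcal H}(X)$, and let $R$ consist of the non-adjacent pairs of $\mathcal H$. This union batch has value $D^{\mathrm{an}}(\mathcal G,\mathcal H)$.

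(2) Given an undirected graph with edge set $E$, form a DAG with four layers, each containing a copy $u_l$ of every vertex $u$. Draw $u_1\to v_2$ and $u_3\to v_4$ for all $u,v$, and draw $u_2\to v_3$ whenever $uv\in E$. Let

$$R=\{(x_1,y_4):xy\in E\},\qquad P_{x_1}=Q_{x_4}=\{u_2,u_3:ux\notin E\},$$

and let all other sets be empty.

A 4-clique $\{x,u,v,y\}$ gives the active path $x_1\to u_2\to v_3\to y_4$. Conversely, consider an active path for $(x_1,y_4)\in R$. Nodes of the fourth layer are childless and not conditioned on, so $y_4$ is the only one on the path. The path therefore ends with $u_2\to v_3\to y_4$ for some $uv\in E$. Both $u_2$ and $v_3$ are non-colliders, so $u$ and $v$ are adjacent to both $x$ and $y$.

Hence this batch on $4n$ nodes has positive value exactly when there is a 4-clique. Apply Theorem 4.5. ∎

**Proof of Theorem 4.7.** Use one terminal for each vector in the two lists, which we may assume to be non-empty. Let $I_{\mathcal A}$ consist of the literals in $\xi$ and the constants *true* and *false*. Let $I_{\mathcal B}$ consist of the literals in $\eta$. For a terminal $v$, let $J_v$ be the set of labels on its side that are false under $v$. Then $F_X\cup F_Y$ is the set of nodes whose label is false under the assignment $(X,Y)$.

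We turn each subformula into a labeled DAG with an entry and an exit.

- A leaf becomes a single node, labeled by its literal or constant.
- For a conjunction, draw an edge from the exit of the first part to the entry of the second. Keep the first entry and the second exit.
- For a disjunction, add a new entry with edges to both entries and a new exit with edges from both exits. Label the new nodes *true*.

Each part meets the rest of the graph only through one edge into its entry and one edge out of its exit. By induction, every path from entry to exit is directed, and a subformula is true exactly when some such path carries only true labels.

To obtain $\mathcal G_0$, take the DAG of $\varphi$ and add a child $t$ of its exit, labeled *false*. Add two binary trees, directed towards their roots and labeled *true*. The leaves of the first are distinct anchors for $\mathcal A$, and its root points to the entry. The leaves of the second are distinct anchors for $\mathcal B$, and its root points to $t$. Then $|\mathcal W|=O(L+n)$, and every $\mathcal G_T$ is a DAG of degree at most three.

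In $\mathcal G_{\mathcal A\cup\mathcal B}$, each path between $X\in\mathcal A$ and $Y\in\mathcal B$ has the form

$$X\to\dots\to\text{entry}\to\dots\to\text{exit}\to t\leftarrow\dots\leftarrow Y.$$

Its only collider is $t$, which belongs to $F_X$. So $X$ and $Y$ are connected given $F_X\cup F_Y$ if and only if $\varphi(X,Y)$ is true. Lemmas 4.3(2) and 4.4 complete the proof. ∎

**Proof of Corollary 4.8.** In each case we apply Theorem 4.7.

(1) Let $\mathcal A$ and $\mathcal B$ be the first two lists. Take $\varphi=\bigvee_z\bigwedge_{i:z_i=1}(\neg\xi_i\vee\neg\eta_i)$, where $z$ ranges over the third list. Then $N=O(nd)$.

(2) Split the variables of the given formula $\psi$ into three blocks of size $\lceil m/3\rceil$, adding dummy variables if necessary. Let $\mathcal A$ and $\mathcal B$ list all assignments to the first two blocks. Take $\varphi=\bigvee_z\psi(\xi,\eta,z)$, where $z$ ranges over the assignments to the third block. Then $N=O(2^{m/3}L)$.

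(3) Let $\mathcal A$ and $\mathcal B$ both list all $k$-cliques. Encode a clique by its indicator vector ($\xi$ or $\eta$) and the indicator vector of its common neighborhood ($\xi'$ or $\eta'$). Take

$$\varphi=\bigwedge_v(\neg\xi_v\vee\eta'_v)\ \wedge\ \bigvee_Z\bigwedge_{v\in Z}(\xi'_v\wedge\eta'_v),$$

where $Z$ ranges over the $k$-cliques. A pair satisfies $\varphi$ exactly when it forms a $3k$-clique together with some $Z$. Here $N=O(n^{k+1})$, and $(k+1)(3-\varepsilon)\le3k-\varepsilon$ for $k\ge3/\varepsilon$. ∎

## C ALGORITHMS

**Proof of Theorem 5.1.** Number the nodes $1,\dots,N$ by a fixed linear-time topological sort of $\mathcal H$, and write $[j]=\{1,\dots,j\}$. For non-adjacent $i<j$, in either order, choose the set

- $[N]\setminus\{i,j\}$ if $i$ and $j$ have no common child in $\mathcal H$;
- $[j-1]\setminus\{i\}$ otherwise.

In a DAG, two nodes are connected given all other nodes exactly when they are adjacent or have a common child. So the first set is a separator. Moreover, the only pairs of the first kind that can contribute are the $O(N)$ pairs that are adjacent or have a common child in $\mathcal G$. Each is checked in constant time.

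The second set is a separator as well. An active path would lie in $[j]$ and end with an edge $u\to j$. Here $u\ne i$, so $u$ would be a non-collider in the set. There are $O(N)$ pairs of the second kind, and it remains to test them in $\mathcal G$.

In $\mathcal G$, let $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$ and $m(v)=\max\mathrm{fa}(v)$. Let $a(v)$ be the smallest descendant of $v$, possibly $v$ itself. These values can be computed in linear time, and $\mathrm{an}_{\mathcal G}([j])=\{v:a(v)\le j\}$. The moral graph of this set is the union of the cliques $\mathrm{fa}(v)$ with $a(v)\le j$. By the moralization criterion (Lauritzen et al., 1990), $i$ and $j$ are connected given $[j-1]\setminus\{i\}$ exactly when this moral graph has a path between them whose inner nodes all exceed $j$.

Let $\Gamma_j$ be the undirected graph with an edge $\{u,m(v)\}$ whenever $u\in\mathrm{fa}(v)\setminus\{m(v)\}$ and $a(v)\le j\le u$. It arises from the moral graph by restricting each clique to the nodes $\ge j$ and replacing it by a star, which preserves components. Hence $i$ and $j$ are connected if and only if some $v\in\{i\}\cup\mathrm{ch}_{\mathcal G}(i)$ has $a(v)\le j$ and has $m(v)$ in the component of $j$ in $\Gamma_j$. Over all pairs, this amounts to $O(N)$ connectivity queries.

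We answer them offline by a standard method (compare Eppstein, 1994). Each of the $O(N)$ pairs $(u,v)$ supplies an edge for an interval of indices $j$. Store this edge at the $O(\log N)$ nodes of a balanced binary tree over $[N]$ whose ranges partition the interval. Traverse the tree depth first, keeping a union–find structure with union by size. Insert the stored edges on entering a tree node, and undo these unions on leaving it. At leaf $j$, the structure holds the components of $\Gamma_j$. There are $O(N\log N)$ operations, each taking time $O(\log N)$. ∎

**Proof of Theorem 5.2.** We use Main Theorem 1 of Nogler et al. (2026): given an undirected graph on $n$ vertices and $s\ge1$ vertex subsets, the connected components of all $s$ induced subgraphs can be computed deterministically in time $\tilde O(\mathrm{MM}(s,n,n))$.

Form an undirected graph $\Gamma$ with two adjacent copies $v^h,v^t$ of every node $v$. Add an edge $\{u^t,v^h\}$ for each edge $u\to v$ of $\mathcal G$, and an edge $\{u^h,v^h\}$ for each edge $u\leftrightarrow v$. For a triple $(X,Y,\mathcal S)$, let $Z=\mathrm{an}_{\mathcal G}(\{X,Y\}\cup\mathcal S)$ and consider the subgraph induced by

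$$\{v^h:v\in Z\}\cup\{v^t:v\in Z\setminus\mathcal S\}.$$

An $\mathcal S$-active path maps to a path between copies of $X$ and $Y$ in this subgraph, because every node that carries an edge tail on the path lies outside $\mathcal S$. Conversely, take a shortest path between copies of $X$ and $Y$. If it visits both copies of a node, it does so consecutively, so it projects to a path of $\mathcal G$ within $Z$. Each non-collider $v$ uses the copy $v^t$, so the projection is $\mathcal S$-active. By (F1), the components of the subgraph decide whether $X$ and $Y$ are connected given $\mathcal S$.

For ancestor separation, $Z=\mathrm{an}_{\mathcal G}(\mathrm{an}_{\mathcal H}(X))\cup\mathrm{an}_{\mathcal G}(\mathrm{an}_{\mathcal H}(Y))$. All of the fewer than $N^2$ vertex subsets can therefore be listed in time $O(N^3)$, which is within the stated bound. Applying the cited theorem to $\Gamma$ finishes the proof. ∎
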